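# The Number of Paths Needed by LASSO Least-squares Monte Carlo at Short Risk Horizons

Claude

*Autonomous unpublished manuscript*

## Abstract

LASSO least-squares Monte Carlo (LLSM) was proposed by Chen, Sit and Wong as a way to estimate Value-at-Risk (VaR) with almost exponentially many basis functions. We determine, up to logarithmic factors, how many paths it needs at a short horizon. The basis consists of all monomials up to a fixed degree in $p$ independent Black–Scholes prices, standardized or not, and the regression errors are Gaussian. Let $\sigma$ be the volatility over the horizon. Consider a position in one asset, hedged to order $k-1$, whose profit and loss has a small size $A$ relative to the simulation noise. With $N$ paths, the threshold for $NA^2$ is
$$D=\max_{1\le j\le k-1}\min\{p^{j},\ \sigma^{-2(k-j)}\}.$$
Below it, no penalty values the portfolio better than a constant does. Cross-validation, with fixed column scales and a fixed grid, then reports a VaR that is negligible compared with $A$. Above it, a suitable penalty is consistent. The same LASSO applied to monomials in returns needs only a polylogarithmic $NA^2$.

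## 1 Introduction

The $t_1$-day VaR of a derivatives book is a quantile of its future value
$$U_{t_1}=\mathbf E^{\mathbb Q}\{\text{discounted payoff}\mid\mathscr F_{t_1}\}.\tag{1}$$
Least-squares Monte Carlo (LSM) approximates (1) by regressing $N$ simulated payoffs on $M$ basis functions; see Longstaff and Schwartz (2001) and Bauer et al. (2012). Chen, Sit and Wong (2019), hereafter CSW, add an $\ell_1$ penalty. The leading term in their Theorem 4 is $\{s_0\log M/(N\phi_0^2)\}^{1/2}$, where $s_0$ is the sparsity and $\phi_0$ the compatibility constant. They conclude that $M$ may be almost exponential in $N$, which presumes that $\phi_0$ stays away from zero. Their experiments use a ten-day horizon and polynomials of degree three in the risk factors, with no centring specified.

Prices move little in ten days, so their monomials are nearly collinear. Mostovyi (2013) showed that the LSM regression is ill-conditioned at small times. For LSM this is a numerical matter, since the fit depends only on the span of the basis. The LLSM fit depends on the basis itself. A small $\phi_0$ does not prove that LLSM fails, however: the bound of CSW is an upper bound, and the penalty could be lowered. This paper finds out how much tuning can recover.

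Glasserman and Yu (2004) and Gerhold (2011) determine how many paths LSM needs as the degree grows. Here the degree is fixed, while the dimension grows and the horizon shrinks. For the LASSO, Foygel and Srebro (2011), Dalalyan et al. (2017), Zhang et al. (2017), Kelner et al. (2021) and Pathak and Ma (2024) prove suboptimality on designs selected or constructed for the purpose. Closest to our argument is Bellec (2018). He shows that small penalties meet a "noise barrier", and that above a threshold the compatibility constant governs the bias for some large signals. Our signal is small, and the delicate penalties are those below the noise level. That centring helps in penalized polynomial regression is old advice (Marquardt and Snee, 1975). We know of no earlier determination of the cost of omitting it.

### 1.1 Summary of Contributions

All results concern the model of Section 2.1: independent assets, Gaussian errors, small $\sigma$ and a small signal-to-noise ratio.

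1. **A threshold for all penalties.** Theorems 1 and 2 locate the threshold $NA^2\approx D$ up to logarithms. The lower bound holds for all penalties simultaneously, so it covers an oracle who knows the portfolio. At very short horizons, a cubic dictionary with about $(NA^2)^{3/2}$ elements already defeats LLSM.

2. **Consequences for VaR.** Below the threshold, Theorem 3 shows that LLSM reports essentially no risk. This holds for the penalty with the best fit, for penalties above the noise level, and for cross-validation with fixed weights and grid.

3. **Control of small penalties.** Lemma 1 bounds the number of selected variables by $\log M$ times the squared length of the fitted vector, up to constants and a confidence term. It holds under Gaussian noise for any design and any fixed penalty.

### 1.2 Organization of the Paper

Section 2 describes the procedure and states the results. Section 3 works out two examples and Section 4 concludes. All proofs are in Appendix A.

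## 2 Methodology

For a portfolio without early exercise, the procedure of CSW consists of one regression. Write $\langle u,v\rangle_N=N^{-1}\sum_iu^{[i]}v^{[i]}$, and let $\|\cdot\|_N$ be the associated norm.

**Algorithm 1 (LLSM).**

1. Simulate $N$ independent pairs $(S^{[i]},Y^{[i]})$. Here $S$ is the price vector at $t_1$, and $Y$ is the discounted payoff minus the current value $U_0$.
2. Over polynomials $g=\sum_{|m|\le d}a_mS^m$, minimize
$$\tfrac12\|Y-g\|_N^2+\lambda\|a\|_w,\qquad \|a\|_w=\sum_m w_m|a_m|.\tag{2}$$
Call the result $\hat g_\lambda$.
3. Report $\widehat{\mathrm{VaR}}_\lambda$, the $\lceil\alpha N\rceil$th largest of the losses $-\hat g_\lambda(S^{[i]})$.

The fitted values are unique. If the coefficients are not, we take a minimizer whose active columns are linearly independent on the sample. One always exists.

### 2.1 Preliminaries and Notation

Fix integers $2\le k\le d$, a level $\alpha\in(0,1/2)$ and a sufficiently large constant $\kappa$. With $W_1,\dots,W_p$ independent standard normal, the prices and scaled returns are
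$$S_b=\exp(\sigma W_b-\sigma^2/2),\qquad R_b=(S_b-1)/\sigma .$$
Thus $\sigma^2$ is proportional to $t_1$. The dictionary has $M=\binom{p+d}{d}$ elements $S^m=\prod_bS_b^{m_b}$.

The profit and loss is $f(S)=U_{t_1}-U_0$, and VaR is minus its $\alpha$-quantile. For a scale $A>0$, put
$$n=NA^2,\qquad \ell=\log(Np/\sigma),\qquad \Lambda=\ell^{\,d+5},\qquad D=\max_{1\le j\le k-1}\min\{p^j,\sigma^{-2(k-j)}\}.$$
We call $n$ the effective number of paths. Limits are taken along any sequence of problems satisfying the stated conditions.

- **(C1)** $Y=f(S)+\varepsilon$, where $\varepsilon$ is standard normal and independent of $S$.
- **(C2)** The weights depend at most on the simulated prices. With probability tending to one, $0\le w_0\le\kappa$ and $\kappa^{-1}\le w_m\le\kappa$ for all $m\ne0$.
- **(C3)** $p\to\infty$, $\ \sigma\le1/\ell$, $\ A\le\Lambda^{-4}$ and $n\ge\Lambda$.
- **(C4)** $\|f-A\,H(W_1)\|_{L^2}\le\kappa\sigma A$, where $H=\pm\mathrm{He}_k/\sqrt{k!}$ is a normalized Hermite polynomial.

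Condition (C1) takes the standard deviation of the simulation noise as the unit of money.

In (C2), the choice $w\equiv1$ gives the criterion of CSW. Standardizing the columns and leaving the intercept free corresponds, after rescaling $\lambda$, to $w_0=0$ and $w_m=\mathrm{sd}(S^m)/\sigma$. Population standard deviations satisfy (C2), and so do sample ones, by Lemma 2(d).

Condition (C4) describes a delta-hedged position when $k=2$ and a delta-gamma-hedged position when $k=3$. It holds for $f=AH(R_1)$, which has at most $k+1$ nonzero coefficients in the dictionary.

### 2.2 Convergence Results for Valuation

Let $\hat g^0_\lambda$ be the fit obtained from the same prices and errors when $f$ is replaced by $0$, that is, for a riskless portfolio.

**Theorem 1.** *Assume (C1)–(C4) and $n\le D/\Lambda^6$. Then, in probability,*
$$\text{(i)}\quad\sup_{\lambda\ge0}\left|\frac{\|\hat g_\lambda-f\|_N^2}{A^2+\|\hat g_\lambda\|_N^2}-1\right|\to0,\qquad\quad\text{(ii)}\quad\sup_{\lambda\ge0}\frac{\|\hat g_\lambda-\hat g^0_\lambda\|_N}{A+\|\hat g^0_\lambda\|_N}\to0 .$$

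*Proof.* See Appendix A.1.

Since $\|f\|_N=(1+o_P(1))A$, part (i) says that no penalty improves on the fit $\hat g=0$. Part (ii) says that whatever LLSM does fit, it would also have fitted to a riskless portfolio.

**Theorem 2.** *Assume (C1)–(C3). Suppose that $f$ is within $o(A)$ in $L^2$ of a polynomial $\sum_{|m|\le k}c_mR^m$ with $\sum|c_m|=O(A)$, as is the case under (C4). There is a constant $C_1=C_1(d,\kappa)$ with the following properties.*

*(i) Let $j$ be the largest element of $\{0,\dots,k-1\}$ with $p^j\le D$, and let $\lambda=C_1\sigma^{j+1}\sqrt{\ell/N}$. If $n/(\ell D)\to\infty$, then $\|\hat g_\lambda-f\|_N=o_P(A)$.*

*(ii) Replace $S^m$ by $R^m$ in (2), and take $w\equiv1$ and $\lambda=C_1\sqrt{\ell/N}$. Then $\|\hat g_\lambda-f\|_N=o_P(A)$, with no further condition on $n$.*

*Proof.* See Appendix A.2.

The two dictionaries in Theorem 2 have the same size and the same span. Up to logarithms, taking powers before centring multiplies the required number of paths by $D$.

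**Remark 1.** The formula for $D$ has a simple explanation. A return monomial of order $j$ costs about $\sigma^{-j}$ in the penalty. To detect the signal at order $k$, one needs $\lambda\sigma^{-k}\lesssim A$. The terms of order $j<k$ then face a penalty of at most about $A\sigma^{k-j}$, which is below the noise level $N^{-1/2}$ when $n\ll\sigma^{-2(k-j)}$. There are about $p^j$ such terms, and fitting their noise swamps the signal when $n\ll p^j$.

**Remark 2.** For $f=AH(R_1)$ and standardized columns, testing the compatibility inequality at the true coefficient vector gives $\phi_0^2=O_P(\sigma^{2(k-1)})$. Theorem 1 therefore does not contradict Theorem 4 of CSW. It shows that the loss is real: $D=\sigma^{-2(k-1)}$ as soon as $p\ge\sigma^{-2(k-1)}$. For smaller $p$, Theorem 2 shows how much a smaller penalty recovers.

### 2.3 Convergence Results for VaR

CSW choose $\lambda$ by 20-fold cross-validation. We use the following version. Fix $V\ge2$ and split the paths into $V$ folds of equal size. Take a deterministic grid of at most $N$ penalties, one of which is at least $N$ and so gives a constant fit. For each fold, solve (2) on the other folds. Choose the penalty with the smallest average held-out squared error, and refit on all paths.

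Let $-z_\alpha$ be the $\alpha$-quantile of $H(W_1)$. It is nonzero for all but at most one $\alpha$. For $k=2$ and $\alpha=0.05$, $z_\alpha$ is about $0.70$ for long gamma and $2.01$ for short gamma.

**Theorem 3.** *Assume (C1)–(C4). Then $\mathrm{VaR}=(z_\alpha+o(1))A$.*

*(i) If $n\le D/\Lambda^6$, then $\widehat{\mathrm{VaR}}_{\hat\lambda}=o_P(A)$ for each of the following choices:*

- *(a) any $\hat\lambda$ with $\|\hat g_{\hat\lambda}-f\|_N\le(1+o_P(1))A$, in particular a minimizer of this error;*
- *(b) any $\hat\lambda\ge C_1\sigma\sqrt{\ell/N}$;*
- *(c) the cross-validated penalty, when the weights are deterministic.*

*(ii) In both cases of Theorem 2, $\widehat{\mathrm{VaR}}_\lambda-\mathrm{VaR}=o_P(A)$.*

*Proof.* See Appendix A.3.

For standardized columns, case (b) is the usual theoretical choice of order $\sqrt{\ell/N}$. We make no claim about VaR at arbitrary penalties, because a quantile of fitted noise can equal the true VaR by accident.

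**Remark 3.** Suppose $\Lambda^7\le D\le N/\Lambda^2$ and $z_\alpha\neq0$, and take $A^2=D/(N\Lambda^6)$. Under the remaining conditions of Theorem 3, cross-validated LLSM then has a VaR error of order $\Lambda^{-3}\sqrt{D/N}$ on a portfolio with at most $k+1$ nonzero coefficients. So no uniform bound $\sqrt{s_0\,\mathrm{polylog}/N}$ is possible when $D$ is a power of $N$.

## 3 Examples

### 3.1 Delta-hedged Call

Consider a Black–Scholes call on the first asset, with fixed strike, volatility and maturity, and with zero interest rate and drift. Hedge it with its initial delta, and let $\Gamma$ be its initial gamma. Taylor's formula and the pricing equation give
$$f=\tfrac12\Gamma\sigma^2(R_1^2-1)+O\{\sigma^3(1+|R_1|^3)\}\qquad(t_1\to0).$$
Hence (C4) holds with $k=2$ and $A=\Gamma\sigma^2/\sqrt2$.

Assume (C1), and let $p\to\infty$ and $N$ grow at most polynomially in $1/t_1$. Up to logarithms, the threshold for LLSM on prices is
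$$N\approx t_1^{-2}\min\{p,\ t_1^{-1}\},$$
whereas $t_1^{-2}$ paths suffice on returns. Between these two budgets, cross-validated LLSM on prices reports a VaR of $o_P(A)$. The delta-normal method, which it is meant to improve on, reports zero for this position.

### 3.2 The Cubic Dictionary

For $d=3$ the threshold $D$ is as follows.

| Number of assets | $k=2$ | $k=3$ |
|---|---|---|
| $p\le\sigma^{-1}$ | $p$ | $p^2$ |
| $\sigma^{-1}\le p\le\sigma^{-2}$ | $p$ | $\sigma^{-2}$ |
| $\sigma^{-2}\le p\le\sigma^{-4}$ | $\sigma^{-2}$ | $p$ |
| $p\ge\sigma^{-4}$ | $\sigma^{-2}$ | $\sigma^{-4}$ |

Suppose that $k=3$ and the horizon is so short that $\sigma^{-2}\ge\Lambda^6n$. Then LLSM fails once $p^2\ge\Lambda^6n$, and it succeeds when $\ell p^2=o(n)$. Since $M\asymp p^3$, it accommodates $M\approx n^{3/2}$ basis functions, up to logarithms. LSM, whose error contains the projection of the noise on the whole dictionary, accommodates $M\approx n$. In this regime the gain from the LASSO is polynomial rather than exponential.

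## 4 Conclusion

With monomials in prices, the cost of LLSM for a hedged portfolio depends polynomially on the number of assets or on the inverse horizon. Neither tuning the penalty nor standardizing the columns removes this dependence. Forming the monomials from returns does.

The results are asymptotic and the powers of $\ell$ are not optimized, so they do not assess the ten-asset experiment of CSW. Correlated assets and non-Gaussian simulation noise are not covered.

## Appendix A: Proofs of the Convergence Results

Constants $c,C>0$ depend only on $d,\kappa,V$ and the constant implied in Theorem 2. Inequalities are asserted far enough along the sequence, and "w.h.p." means with probability tending to one.

We use the standard dual description of the LASSO; see Tibshirani and Taylor (2012). The residual $r=Y-\hat g_\lambda$ is the projection of $Y$ on
$$K_\lambda=\{r:\ |\langle r,S^m\rangle_N|\le\lambda w_m\ \text{for all }m\}.$$
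For every polynomial $g$ with price coefficients $a$,
$$|\langle r,g\rangle_N|\le\lambda\|a\|_w,\qquad \langle r,\hat g_\lambda\rangle_N=\lambda\|\hat a\|_w.\tag{3}$$
In particular, $\hat g_\lambda$ is the shortest vector in $Y-K_\lambda$. Also, fits $\hat g,\hat g'$ to responses $Y,Y'$ satisfy
$$\|\hat g-\hat g'\|_N^2\le\langle\hat g-\hat g',Y-Y'\rangle_N.\tag{4}$$

### A.1 Proof of Theorem 1

We need three lemmas. The first is an exponential counterpart of the degrees-of-freedom formula for the LASSO, obtained by the change of variables that underlies Steiner's formula. Chetverikov et al. (2021) also derive sparsity bounds from the degrees-of-freedom formula, under eigenvalue conditions.

**Lemma 1.** *Let $x_1,\dots,x_M\in\mathbb R^N$ and $t_1,\dots,t_M\ge0$ be fixed, and let $K=\{r:|x_m\cdot r|\le t_m\ \forall m\}$. Let $y=\mu+\varepsilon$ with $\mu$ fixed and $\varepsilon\sim N(0,I_N)$. Write $r$ for the projection of $y$ on $K$, put $v=y-r$, and let $\hat s$ be the rank of $\{x_m:|x_m\cdot r|=t_m\}$. For every $\xi>0$, with probability at least $1-2e^{-\xi}$,*
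$$\hat s\le11\log(3M)|v|^2+3\xi,\qquad \varepsilon\cdot v\le7\log(3M)|v|^2+\xi .$$

*Proof.* For a face $F$ of $K$, let $\mathcal N_F$ be its normal cone. The sets $\operatorname{relint}F+\mathcal N_F$ partition $\mathbb R^N$. On each of them, $\hat s=\dim\mathcal N_F$, and the span of $\mathcal N_F$ is the orthogonal complement of the directions of $F$.

The map $r+v\mapsto r+2v$ takes each of these sets onto itself, and is affine there with Jacobian $2^{\hat s}$. Changing variables in the Gaussian integral and summing over $F$ gives
$$\mathbf E\big[2^{\hat s}\exp(-\varepsilon\cdot v-|v|^2/2)\big]=1 .$$
By Markov's inequality, with probability at least $1-e^{-\xi}$,
$$\hat s\log2\le\varepsilon\cdot v+|v|^2/2+\xi.\tag{5}$$

Put $L=\log(3M)>1$. At most $M^s$ subspaces of dimension $s$ are spanned by columns. The projection $P$ on any one of them satisfies $\mathbf E\exp(|P\varepsilon|^2/4)=2^{s/2}$. Since $\sum_{s\ge1}(\sqrt2/3)^s<1$, with probability at least $1-e^{-\xi}$ all of them satisfy $|P\varepsilon|^2\le4(\xi+sL)$.

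The vector $v$ lies in such a subspace of dimension $\hat s$. Hence
$$\varepsilon\cdot v\le\frac{|P\varepsilon|^2}{16L}+4L|v|^2\le\frac{\xi+\hat s}{4}+4L|v|^2.\tag{6}$$
Inserting (6) in (5) gives $(\log2-\frac14)\hat s\le4.5L|v|^2+1.25\,\xi$, which implies the first claim. The second follows from (6). ∎

**Truncation.** All $Np$ simulated normal variables satisfy $|W_b^{[i]}|\le2\sqrt\ell$ with probability at least $1-2e^{-\ell}$. From now on we condition on this event. The paths and assets remain independent, the errors are unaffected, and $S_b\le2$.

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2$ of the truncated law of one path. Its density with respect to the original law is at most $2$. Let $h_0,\dots,h_d$ be the orthonormal polynomials of $R_1$ under this law, with positive leading coefficients. Define
$$\psi_m=\prod_bh_{m_b}(R_b)\quad(|m|\le d),\qquad h=\pm h_k(R_1),$$
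where the sign is that of $H$. The $\psi_m$ form an orthonormal basis of the span of the dictionary.

In Lemmas 2 and 3, the sample may be the full sample or a fixed subsample of at least $N/2$ paths. The subscript $N$ then denotes the average over that subsample.

**Lemma 2.** *Assume (C2) and (C3).*

*(a) $|\psi_m|\le C\ell^{d/2}$. Under (C4), $\|f-Ah\|\le C\sigma A$.*

*(b) W.h.p., the price coefficients of each $\psi_m$ have $\|\cdot\|_w$-norm at most $C\sigma^{-|m|}$. Conversely, $S^m$ is a combination of at most $2^d$ functions $\psi_{m'}$, with coefficients bounded by $C\sigma^{|m'|}$.*

*(c) $\langle g^2,g^2\rangle\le C\|g\|^4$ for every polynomial $g$ of degree at most $d$.*

*(d) W.h.p., the following two bounds hold. If $g,g'$ together involve at most $N/\Lambda^5$ of the $\psi_m$, then*
$$|\langle g,g'\rangle_N-\langle g,g'\rangle|\le\Lambda^{-2}\|g\|\,\|g'\|.\tag{7}$$
*If $g$ involves at most $N$ price monomials, then $\|g\|_N^2\le C\Lambda\|g\|^2$.*

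*Proof.* (a) We have $|R_b|\le C\sqrt\ell$, and $R_b-W_b=O(\sigma)$ in every $L^q$. As $e^{-\ell}\le\sigma$, each moment of the truncated $R_b$ differs from the normal moment by $O(\sigma)$. The coefficients of $h_i$ are smooth functions of the first $2d$ moments, so they differ from those of $\mathrm{He}_i/\sqrt{i!}$ by $O(\sigma)$. Both claims follow.

(b) Expand $R_b=(S_b-1)/\sigma$ and $S_b=1+\sigma R_b$, using that $R_b^i$ is a bounded combination of $h_0(R_b),\dots,h_i(R_b)$. There are at most $2^d$ indices $m'\le m$.

(c) This is Bonami's induction on the number of assets. Write $g=g_0+G$ with $G=\sum_{i\ge1}h_i(R_p)g_i$, where no $g_i$ involves $R_p$. Then $\mathbf Eg_0^3G=0$, so
$$\mathbf Eg^4\le\mathbf Eg_0^4+8\,\mathbf Eg_0^2G^2+3\,\mathbf EG^4\le(\|g_0\|_4^2+4\|G\|_4^2)^2.$$
With $C_0=4d\max_i\|h_i\|_4^2$, this gives $\|g\|_4^2\le\|g_0\|_4^2+C_0\sum_{i\ge1}\|g_i\|_4^2$. For $i\ge1$, the degree of $g_i$ is smaller than that of $g$. Induction on $p$ yields $\|g\|_4^2\le C_0^{\deg g}\|g\|^2$.

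(d) We use the restricted isometry theorem of Rudelson and Vershynin (2008), in the form of Foucart and Rauhut (2013, Theorem 12.31). Suppose that $M$ orthonormal functions bounded by $B$ are sampled at $N'\ge CB^2\delta^{-2}s\log^4M$ independent points, where $0<\delta<1$. Then, with probability at least $1-M^{-\log^3M}$, every $s\times s$ principal submatrix of the empirical Gram matrix is within $\delta$ of the identity in operator norm.

Here $B^2\log^4M\le C\Lambda/\ell$. Taking $\delta=\Lambda^{-2}$ and $s=\min\{M,\lfloor N/\Lambda^5\rfloor\}$ gives (7).

Next take $\delta=1/2$ and $s=\min\{M,\lfloor N/\Lambda\rfloor\}$. By (b), a polynomial with at most $N$ price monomials splits into at most $C\Lambda$ orthogonal pieces, each involving at most $s$ of the $\psi_m$. The triangle and Cauchy–Schwarz inequalities give the last claim. ∎

Under (C4), Lemma 2 and Markov's inequality give
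$$\|f-Ah\|_N=o_P(A),\qquad\|f\|_N=(1+o_P(1))A.\tag{8}$$

For the rest of this subsection, let $j$ attain the maximum in $D$. The assumptions of Theorem 1 give
$$p^j\ge\Lambda^6n,\qquad\sigma^{-2(k-j)}\ge\Lambda^6n,\qquad N\ge\Lambda^8n.\tag{9}$$
Put $\lambda_0=c_0\sigma^j/\sqrt N$, where $c_0$ is a small constant chosen below.

**Lemma 3.** *Under the assumptions of Theorem 1, let the response be $\mu+\varepsilon$ with $\mu=f$ or $\mu=0$, and denote its fit by $\hat g_\lambda$. Let $\mathcal G$ be a deterministic set of at most $N^3$ penalties. W.h.p., the following hold.*

*(a) Every $\lambda\le\lambda_0$ gives $\|\hat g_\lambda\|_N>\Lambda A$.*

*(b) Every $\lambda\in\mathcal G$ with $\|\hat g_\lambda\|_N\le\Lambda A$ satisfies*
$$\|\hat g_\lambda\|_N\le2\|\hat g_\lambda\|,\qquad|\langle\hat g_\lambda,h\rangle|+|\langle\hat g_\lambda,h\rangle_N|\le C\ell A/\Lambda .$$

*Proof.* We condition on prices for which (C2), Lemma 2(d) and $\|\mu\|_N\le2A$ hold.

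(a) This is the noise-barrier argument of Bellec (2018), applied at order $j$. Choose
$$q=\min\Big\{\tbinom pj,\ \lfloor N/\Lambda^5\rfloor\Big\}$$
indices $m$ with $|m|=j$. By (9), $q\ge c\Lambda^3n$. For these indices put $z_m=\langle\varepsilon,\psi_m\rangle_N$, and let $u=\sum z_m\psi_m$.

By (7), $z$ is a centred Gaussian vector with covariance at least $I/(2N)$. So $|z|^2\ge q/(4N)$ w.h.p. Moreover, $\|u\|_N\le2|z|$ and $\langle\varepsilon,u\rangle_N=|z|^2$.

For every $\lambda\le\lambda_0$, (3) and Lemma 2(b) give
$$|\langle r,u\rangle_N|\le C\lambda\sigma^{-j}\sqrt q\,|z|\le Cc_0\sqrt{q/N}\,|z|\le|z|^2/2,$$
provided $c_0$ is small enough. Since $\hat g_\lambda-\mu=\varepsilon-r$, we get $\langle\hat g_\lambda-\mu,u\rangle_N\ge|z|^2/2$. Therefore
$$\|\hat g_\lambda-\mu\|_N\ge|z|/4\ge c\Lambda^{3/2}A,$$
which proves (a).

(b) Apply Lemma 1 with $\xi=4\log N$ to each $\lambda\in\mathcal G$. The total failure probability is at most $2/N$. Suppose $\|\hat g_\lambda\|_N\le\Lambda A$. Then $|v|^2\le\Lambda^2n$, so
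$$\hat s\le C\ell\Lambda^2n,\qquad\langle\varepsilon,\hat g_\lambda\rangle_N\le C\ell\Lambda^2A^2 .$$

The active columns are linearly independent and their constraints are tight, so there are at most $\hat s$ of them. Thus $\hat g_\lambda$ and $h$ together involve at most $2^d\hat s+1\le\Lambda^3n\le N/\Lambda^5$ of the $\psi_m$. Hence (7) applies, and $\|\hat g_\lambda\|_N$ and $\|\hat g_\lambda\|$ agree within a factor $2$.

By (3),
$$\lambda\|\hat a\|_w=\langle r,\hat g_\lambda\rangle_N\le\langle\mu+\varepsilon,\hat g_\lambda\rangle_N\le C\ell\Lambda^2A^2 .$$
By (a), $\lambda>\lambda_0$. By Lemma 2(b), $|\langle S^m,h\rangle|\le C\sigma^k$, and this inner product vanishes for $m=0$. Consequently, using (9),
$$|\langle\hat g_\lambda,h\rangle|\le C\sigma^k\|\hat a\|_w\le C\ell\Lambda^2A\,\sigma^{k-j}\sqrt n\le C\ell A/\Lambda .$$
By (7), the empirical inner product differs from this one by at most $2A/\Lambda$. ∎

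*Proof of Theorem 1.* We first show that, for $\mu=f$ and for $\mu=0$,
$$\sup_{\lambda\ge0}\frac{|\langle\hat g_\lambda,f\rangle_N|}{A^2+\|\hat g_\lambda\|_N^2}\to0\quad\text{in probability}.\tag{10}$$
By (8), we may replace $f$ by $Ah$ in the numerator. If $\|\hat g_\lambda\|_N>\Lambda A/2$, the ratio is then at most $4/\Lambda$ by Cauchy–Schwarz. By Lemma 3(a), this covers all $\lambda\le\lambda_0$.

W.h.p. the response $Y$ satisfies $\|Y\|_N\le2$. For $\lambda\ge N$, every constraint with $m\neq0$ is then slack, because $|\langle r,S^m\rangle_N|\le2^d\|Y\|_N$. The fit is a constant whose modulus is at most that of the sample mean of $Y$. By (7), (8) and $n\to\infty$,
$$\sup_{\lambda\ge N}\|\hat g_\lambda\|_N=o_P(A).\tag{11}$$

There remain the $\lambda\in[\lambda_0,N]$ with $\|\hat g_\lambda\|_N\le\Lambda A/2$. Let $\mathcal G$ consist of the points $\lambda_0(1+1/N)^i$, $i\ge0$, in this interval. It has at most $CN\ell\le N^3$ elements. Write $\lambda=\rho\lambda'$ with $\lambda'\in\mathcal G$ and $1\le\rho\le1+1/N$.

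If $\Pi$ is the projection on $K_{\lambda'}$, then the projection of $Y$ on $K_\lambda$ is $\rho\,\Pi(Y/\rho)$. Since $\Pi$ is nonexpansive and fixes $0$,
$$\|\hat g_\lambda-\hat g_{\lambda'}\|_N\le2(\rho-1)\|Y\|_N\le4/N=o(A).$$
So Lemma 3(b) applies at $\lambda'$, and gives $|\langle\hat g_\lambda,h\rangle_N|=o(A)$ uniformly. This proves (10).

Part (i) follows by expanding the square and using (8) and (10). For part (ii), (4) gives $\|\hat g_\lambda\|_N\le\|\hat g^0_\lambda\|_N+2A$ w.h.p. Then (4) and (10) give, uniformly in $\lambda$,
$$\|\hat g_\lambda-\hat g_\lambda^0\|_N^2\le\langle\hat g_\lambda-\hat g_\lambda^0,f\rangle_N=o_P(1)\,(A^2+\|\hat g^0_\lambda\|_N^2).\qquad∎$$

### A.2 Proof of Theorem 2

We use a slow-rate bound with a projection, in the manner of Dalalyan et al. (2017). Fix $j\in\{0,\dots,k-1\}$. Let $P_j$ be the empirical projection on polynomials of degree at most $j$, and put $\varepsilon'=\varepsilon-P_j\varepsilon$. Then $\|P_j\varepsilon\|_N^2=O_P(p^j/N)$.

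The variable $\langle\varepsilon',\psi_m\rangle_N$ vanishes for $|m|\le j$. For other $m$ it is, given the prices, centred normal with variance at most $2/N$ on the event (7). A union bound and Lemma 2(b) show that, w.h.p.,
$$|\langle\varepsilon',S^m\rangle_N|\le\lambda w_m\quad\text{for all $m$ and all }\lambda\ge C_1\sigma^{j+1}\sqrt{\ell/N},$$
if $C_1$ is large enough.

Let $g^*$ be any polynomial in the span, with price coefficients $a^*$, and put $\Delta=\hat g_\lambda-g^*$. By (3), $\langle r,-\Delta\rangle_N\le\lambda(\|a^*\|_w-\|\hat a\|_w)$. Also, $r=f-g^*+\varepsilon-\Delta$ and $\langle\varepsilon',\Delta\rangle_N\le\lambda\|\hat a-a^*\|_w$. Together these give
$$\|\Delta\|_N^2\le\langle f-g^*,\Delta\rangle_N+\|P_j\varepsilon\|_N\|\Delta\|_N+2\lambda\|a^*\|_w.\tag{12}$$

(i) Take $j$ as in the theorem. If $j<k-1$, then $p^{j+1}>D$, so the definition of $D$ forces $\sigma^{-2(k-1-j)}\le D$. This inequality is trivial for $j=k-1$.

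Let $g^*=\sum c_mR^m$. Then $\|f-g^*\|_N=o_P(A)$ and $\|a^*\|_w\le CA\sigma^{-k}$. Hence
$$\|P_j\varepsilon\|_N^2=O_P(A^2D/n),\qquad\lambda\|a^*\|_w\le CA^2\sqrt{\ell D/n}.$$
Both are $o_P(A^2)$, so (12) gives $\|\Delta\|_N=o_P(A)$.

(ii) By (7), $\max_m\|R^m\|_N\le C$ w.h.p. Therefore $\max_m|\langle\varepsilon,R^m\rangle_N|\le\lambda$ w.h.p. The derivation of (12), applied to the return monomials with $\varepsilon'=\varepsilon$, gives
$$\|\Delta\|_N^2\le\|f-g^*\|_N\|\Delta\|_N+2\lambda\sum|c_m| .$$
The last term is $O(A^2\sqrt{\ell/n})=o(A^2)$. ∎

### A.3 Proof of Theorem 3

The law of $H(W_1)$ has no atoms and its support is an interval. So its $\alpha$-quantile is stable under weak convergence. Under the original law, $f/A\to H(W_1)$ in $L^2$, which gives the formula for VaR.

In both cases of Theorem 2, $\|\hat g_\lambda/A-H(W_1)\|_N\to0$ in probability. The empirical law of $\hat g_\lambda/A$ therefore converges weakly, in probability, to the law of $H(W_1)$. This proves (ii).

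For (i), note that at least $\alpha N$ fitted values have modulus at least $|\widehat{\mathrm{VaR}}_\lambda|$. So $|\widehat{\mathrm{VaR}}_\lambda|\le\|\hat g_\lambda\|_N/\sqrt\alpha$, and it suffices to prove $\|\hat g_{\hat\lambda}\|_N=o_P(A)$.

In case (a), this follows from Theorem 1(i). A minimizer of the error qualifies by (8) and (11). In case (b), apply (12) with $j=0$ and $g^*=0$, and use (10) and $\|P_0\varepsilon\|_N=o_P(A)$.

We turn to case (c). Let $I_1,\dots,I_V$ be the folds and $J_1,\dots,J_V$ their complements. Let $g_\lambda^\nu$ be the fit on $J_\nu$. A subscript $I_\nu$ or $J_\nu$ denotes the average over that set.

*Step 1: the held-out error.* Up to a term that does not depend on $\lambda$, the criterion is
$$\frac1V\sum_\nu\Big\{\|f-g^\nu_\lambda\|_{I_\nu}^2+2\langle\varepsilon,f-g^\nu_\lambda\rangle_{I_\nu}\Big\}.$$
The held-out errors are independent of $g_\lambda^\nu$ and of the prices. By a Gaussian union bound over the grid and the folds, w.h.p. every cross term has modulus at most
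$$C\sqrt{\ell/N}\,\|f-g_\lambda^\nu\|_{I_\nu}=o(A)\,\|f-g_\lambda^\nu\|_{I_\nu}.$$
Estimate (8) also holds on each fold, by Markov's and Chebyshev's inequalities, and (11) holds on each $J_\nu$. So the criterion at the largest penalty is $(1+o_P(1))A^2$. Writing $g^\nu=g^\nu_{\hat\lambda}$, we conclude that
$$\frac1V\sum_\nu\|g^\nu-Ah\|_{I_\nu}^2\le(1+o_P(1))A^2.\tag{13}$$

*Step 2: the population error.* For independent nonnegative variables $X_i$, Maurer (2003) proves
$$\Pr\Big\{\sum X_i\le\sum\mathbf EX_i-t\Big\}\le\exp\Big\{-t^2\big/\big(2\textstyle\sum\mathbf EX_i^2\big)\Big\}.$$
The weights are deterministic, so for each grid point the polynomial $u=g_\lambda^\nu-Ah$ is independent of the prices in $I_\nu$. By Lemma 2(c), $\|u\|_{I_\nu}^2\ge(1-N^{-1/4})\|u\|^2$ except with probability $e^{-c\sqrt N}$. A union bound turns (13) into
$$\frac1V\sum_\nu\|g^\nu-Ah\|^2\le(1+o_P(1))A^2.\tag{14}$$

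*Step 3: the training fits are small.* By (14), $\|g^\nu\|\le CA$ w.h.p. Each $g^\nu$ has at most $N$ active monomials, so Lemma 2(d) gives
$$\|g^\nu\|_{J_\nu}\le C\sqrt\Lambda\,A\le\Lambda A .$$
Lemma 3(b), applied on $J_\nu$ with the cross-validation grid, now gives $\langle g^\nu,h\rangle=o_P(A)$. Expanding the squares in (14) yields $\|g^\nu\|=o_P(A)$ for every $\nu$. By Lemma 3(b) again, $\|g^\nu\|_{J_\nu}=o_P(A)$.

*Step 4: the refit.* For each path $i$, let $\bar g^{[i]}$ be the average of $g^\nu(S^{[i]})$ over the $V-1$ indices $\nu$ with $i\in J_\nu$. For every $m$,
$$\langle Y-\bar g,S^m\rangle_N=\frac1V\sum_\nu\langle Y-g^\nu,S^m\rangle_{J_\nu},$$
and the right-hand side has modulus at most $\hat\lambda w_m$. Thus $Y-\bar g\in K_{\hat\lambda}$. Since $\hat g_{\hat\lambda}$ is the shortest vector in $Y-K_{\hat\lambda}$, Jensen's inequality gives
$$\|\hat g_{\hat\lambda}\|_N^2\le\|\bar g\|_N^2\le\frac1V\sum_\nu\|g^\nu\|_{J_\nu}^2=o_P(A^2).\qquad∎$$
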